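\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}

\newcommand{\mst}{\mathsf{MST}}

\title{Multiagent MST Cover: A Short Proof via Breaking Ties Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $k$ agents ranks the edges of a connected graph, and we seek a smallest edge set that contains a minimum spanning tree for each of them.
Li, Wu, Xu and Zhang proved that a polynomial-time voting rule approximates this problem within $1+\frac12+\dots+\frac1k\le 1+\ln k$.
They show that a progress function is submodular and then apply Wolsey's theorem on submodular cover.
We prove the same bound for the same rule from one run of Kruskal's algorithm and a short count.
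The proof uses no submodularity, matroid theory or linear programming, and the only result it quotes is the correctness of Kruskal's algorithm.
Their extensions to submodular costs (with the same curvature factor) and to matroids given by rank oracles take two more paragraphs.
\end{abstract}

\section{Introduction}

A minimum spanning tree (MST) is the cheapest way to connect the nodes of a network.
When several parties share the network, they may disagree about which links are cheap, and then no single tree need suit them all.
For example, if two agents name different edges of a triangle as the unique most expensive one, each has her own unique MST, and serving both takes all three edges.
Li, Wu, Xu and Zhang~\cite{LWXZ} therefore introduced the \emph{multiagent MST cover problem} (MMCP), which asks for as few edges as possible among which each of $k$ agents can find one of her MSTs.

Their main theorem says that repeatedly buying the edge with the most votes has approximation ratio
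\[
  h_k:=1+\tfrac12+\dots+\tfrac1k\le 1+\ln k .
\]
Its proof has four parts.
A swap argument shows that MSTs depend only on rankings.
A perturbation argument shows that each agent's progress can be computed.
An argument by contradiction, which cuts one MST into three components and compares it with another, shows that progress is submodular.
Finally, the ratio is quoted from Wolsey~\cite{Wolsey}, whose proof uses linear programming duality.

\subsection{Our Contributions}

\textbf{Main Result.}
We give a short, self-contained proof that the voting rule of~\cite{LWXZ} is a polynomial-time $h_k$-approximation for MMCP that reads only the agents' rankings (Theorem~\ref{thm:main}).
Ties are allowed both in the rankings and in the vote.

\medskip

The proof rests on one observation: \emph{an agent who still lacks $d$ edges votes for at least $d$ edges of each of her MSTs.}
To see this for an MST $B$, run Kruskal's algorithm, breaking ties first towards the edges already bought and then towards $B$.
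The first tie-break makes the resulting tree use exactly $d$ new edges, and the second puts all of them in $B$.
It follows that an optimal solution always collects at least as many votes as the agents lack edges in total, and a count turns this into the ratio $h_k$.

The same run of Kruskal's algorithm shows that the votes can be computed from the rankings.
So one lemma replaces the first three parts of the original proof, and the count replaces Wolsey's theorem.
We also rederive the lower bound and the extensions in~\cite{LWXZ}.
The algorithms and guarantees are theirs, and our contribution is the shorter analysis.

\subsection{Other Related Works}

\paragraph{Covering Bases of Matroids.}
The shortest other route we know to Theorem~\ref{thm:main} goes through matroids and is also indicated in~\cite[Section~6]{LWXZ}.
It needs four facts: the MSTs of a graph are the bases of a matroid, its rank can be computed, rank functions are submodular, and Wolsey's theorem holds.
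We need only the second, which is Lemma~\ref{lem:votes}(a).
Earlier, Harvey, Karger, Mirrokni, Savova and Peshkin~\cite{HKMSP} studied the greedy rule for finding a small set that contains a basis of each of several matroids.
Their analysis uses submodularity and gives a ratio logarithmic in the total rank, which here is $k(n-1)$ for a graph on $n$ nodes.

\paragraph{Greedy Set Cover.}
The count in Section~\ref{sec:complete} is the classical one for set cover; see Johnson~\cite{Johnson}, Lov\'asz~\cite{Lovasz} and Slav\'{\i}k~\cite{Slavik}.
A version without rounding appears in~\cite{HKMSP}.
Our inequality~\eqref{eq:key} is the covering constraint that Wolsey derives from submodularity.
Harmonic bounds with costs are due to Chv\'atal~\cite{Chvatal}, to Wolsey, and to Wan, Du, Pardalos and Wu~\cite{WDPW}.
Section~\ref{sec:ext} obtains the case needed here by sorting a list, an elementary device for which we claim no priority.

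\paragraph{MSTs under Weight Changes.}
The first tie-break and its justification by perturbation come from the oracle in~\cite[Section~5.2]{LWXZ}; we reprove that step.
The second exploits a familiar principle: after some edges become cheaper, a new MST can be found among those edges and the old MST.
Forms of it appear in Eppstein's offline dynamic MST algorithm~\cite{Eppstein} and in the inclusion property of Ma, Peng, Xu, Xu and Zhang~\cite[Lemma~2]{MPXXZ} for an upgrading problem.
What we add is that this principle gives~\eqref{eq:key} directly.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:hard} recalls why the ratio is asymptotically optimal.
Section~\ref{sec:voting} contains the whole proof of the main theorem and does not depend on Section~\ref{sec:hard}.
Section~\ref{sec:ext} treats costs and matroids, and Section~\ref{sec:concl} concludes.

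\section{Preliminaries}
\label{sec:prelim}

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and $m$ edges.
We identify subgraphs with their edge sets, and write $H+e$ for $H\cup\{e\}$ and $[k]$ for $\{1,\dots,k\}$.
Agent $i\in[k]$ has weights $w_i:E\to\mathbb R_{\ge0}$, and $\mst_i$ denotes the set of MSTs of $G$ under $w_i$.
The algorithm sees only her \emph{ranking} $\preceq_i$, where $e\preceq_i e'$ means $w_i(e)\le w_i(e')$.
An \emph{MST cover} is an edge set that contains a member of $\mst_i$ for every $i$.
MMCP asks for one of minimum size.

Kruskal's algorithm scans the edges in a given order and keeps an edge exactly when the edges kept so far do not connect its ends.
Thus the ends of every scanned edge are connected from then on, whether or not that edge was kept.

\begin{fact}[Correctness of Kruskal's algorithm~\cite{Kruskal}; see~\cite{CLRS}]
\label{fact:kruskal}
If the edges of a connected graph are scanned in any order of nondecreasing weight, the kept edges form an MST.
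\end{fact}

\section{Hardness Results}
\label{sec:hard}

For completeness we include the reduction of~\cite{LWXZ}, omitting an auxiliary agent that is not needed.
It relies on the theorem of Dinur and Steurer~\cite{DS}: unless $\mathsf P=\mathsf{NP}$, for no fixed $\delta\in(0,1)$ can set cover on $p$ elements be approximated in polynomial time within $(1-\delta)\ln p$ for all large $p$.

\begin{theorem}[\cite{LWXZ}]
\label{thm:hard}
Fix $\varepsilon\in(0,1)$.
Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm approximates MMCP within $(1-\varepsilon)\ln k$ for all large $k$, even if the weights are given and lie in $\{0,1\}$.
\end{theorem}

\begin{proof}
Take a set cover instance $s_1,\dots,s_q$ with union $[k]$ and optimum $\tau\ge1$.
Build a path $b_1\cdots b_q$ whose edges have weight $0$ for everyone.
Add $N=\lceil q/\varepsilon\rceil$ pairwise nonadjacent \emph{hubs}, each joined to every $b_j$.
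An edge from a hub to $b_j$ has weight $0$ for agent $i$ if $i\in s_j$, and weight $1$ otherwise.

The path, together with the edges from every hub to an optimal set cover, contains a spanning tree of weight $0$ for each agent.
It is therefore an MST cover, of size at most $N\tau+q\le(1+\varepsilon)N\tau$.
In any MST cover, each hub has an edge of weight $0$ for each agent, so its neighbours form a set cover.
A hub of least degree in a $(1-\varepsilon)\ln k$-approximate MST cover thus yields a set cover of size at most $(1-\varepsilon^2)\tau\ln k$.
Apply~\cite{DS} with $\delta=\varepsilon^2$.
\end{proof}

\section{Multi-Round Plural Voting Algorithm}
\label{sec:voting}

We now prove the main theorem of~\cite{LWXZ}, with the constant obtained there.

\begin{theorem}
\label{thm:main}
On every instance of MMCP with $k$ agents, Algorithm~\ref{alg:vote} runs in polynomial time, reads only the rankings, and returns an MST cover of size at most $h_k\le1+\ln k$ times the minimum.
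\end{theorem}

\paragraph{Algorithmic Framework.}
The algorithm grows an edge set $H$, and each agent supports the edges that reduce the number she still lacks.

\begin{definition}[Deficit and Votes]
The \emph{deficit} of agent $i$ at $H\subseteq E$ and the \emph{total deficit} are
\[
  d_i(H):=\min_{T\in\mst_i}|T\setminus H|,
  \qquad
  D(H):=\sum_{i\in[k]}d_i(H).
\]
Agent $i$ \emph{votes for} $e$ at $H$ if $d_i(H+e)<d_i(H)$.
Let $v_H(e)\le k$ be the number of such agents.
\end{definition}

The set $H$ is an MST cover exactly when $D(H)=0$.
Adding an edge lowers each deficit by $0$ or $1$, so $D(H+e)=D(H)-v_H(e)$.
The progress function of~\cite{LWXZ} is $n-1-d_i(H)$, so the votes and the algorithm below coincide with theirs.

\paragraph{Example.}
Take a triangle with edges $x,y,z$, weighted $0,1,1$ by agent~1 and $1,0,1$ by agent~2.
At $H=\{z\}$ both deficits are $1$.
Agent~1 votes only for $x$, and agent~2 only for $y$.
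The optimal cover $\{x,y\}$ collects $D(H)=2$ votes.

\subsection{The Complete Algorithm}
\label{sec:complete}

\begin{algo}[Multi-round plural voting~\cite{LWXZ}]
\label{alg:vote}
Start with $H=\emptyset$.
While $D(H)>0$, add to $H$ any edge $e\notin H$ that maximizes $v_H(e)$.
Return $H$.
\end{algo}

The analysis needs one lemma, which is proved in Section~\ref{sec:ties}.

\begin{lemma}
\label{lem:votes}
Fix an agent $i$ and a set $H\subseteq E$.
\begin{enumerate}
\item[(a)] Run Kruskal's algorithm in the order $\preceq_i$, breaking ties in favour of $H$ and otherwise arbitrarily.
Its output $T$ lies in $\mst_i$ and has $|T\setminus H|=d_i(H)$.
\item[(b)] Every $B\in\mst_i$ contains at least $d_i(H)$ edges for which agent $i$ votes at $H$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $D(E)=0$, the algorithm reaches an MST cover within $m$ rounds.
By Lemma~\ref{lem:votes}(a), a round takes $O(km)$ runs of Kruskal's algorithm, which read only the rankings.

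Let $C$ be any MST cover and $t=|C|$.
Summing Lemma~\ref{lem:votes}(b) over the agents gives
\begin{equation}
\label{eq:key}
  D(H)\le\sum_{e\in C}v_H(e)\qquad\text{for all }H\subseteq E.
\end{equation}
In particular $D(\emptyset)\le kt$.
Consider a round that starts with total deficit $D$ and whose winner has $v$ votes.
By~\eqref{eq:key}, $v\ge\lceil D/t\rceil\ge1$.
The deficit falls to $D-v$.
Pay for the new edge by charging $1/v$ to each of the $v$ integers $x$ with $D-v<x\le D$, and note that $1/v\le1/\lceil x/t\rceil$.
Only integers in $[kt]$ are charged, and none is charged twice.
Hence the number of edges bought is at most
\[
  \sum_{x=1}^{kt}\frac1{\lceil x/t\rceil}=t\cdot h_k .\qedhere
\]
\end{proof}

\subsection{Breaking Ties Twice}
\label{sec:ties}

\begin{proof}[Proof of Lemma~\ref{lem:votes}]
(a) Add $\varepsilon>0$ to the weight of each edge outside $H$.
For all small enough $\varepsilon$ the scanning order is still nondecreasing, so by Fact~\ref{fact:kruskal} the tree $T$ minimizes $w_i(T)+\varepsilon|T\setminus H|$ over all spanning trees.
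Letting $\varepsilon\to0$ shows that $T\in\mst_i$.
Comparing $T$ with the other members of $\mst_i$ then gives $|T\setminus H|=d_i(H)$.

(b) In (a), break the remaining ties in favour of $B$.
Let $e\notin H\cup B$.
No edge of the path in $B$ between the ends of $e$ is heavier than $e$ under $w_i$, since replacing it by $e$ would improve $B$.
Also, $e$ loses every tie against an edge of $B$.
So the whole path is scanned before $e$, and $e$ is rejected because its ends are already connected.
Hence the $d_i(H)$ edges of $T\setminus H$ all lie in $B$.
Agent $i$ votes for each such edge $f$, because $d_i(H+f)\le|T\setminus(H+f)|=d_i(H)-1$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.
Part (a) also shows that $d_i$ is determined by $\preceq_i$, so all weights consistent with the rankings have the same MST covers.

\section{Extensions}
\label{sec:ext}

Both extensions in~\cite{LWXZ} also follow from inequality~\eqref{eq:key}.

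\subsection{Submodular Cost Function}

Suppose we minimize a submodular cost $c:2^E\to\mathbb R_{\ge0}$ whose singleton values $c(e):=c(\{e\})$ are given.
Additive costs are a special case.
The \emph{weighted rule} is Algorithm~\ref{alg:vote}, except that each round adds an edge minimizing the price $c(e)/v_H(e)$ among the edges with $v_H(e)>0$.

\begin{theorem}
\label{thm:cost}
The weighted rule returns in polynomial time an MST cover $H$ with $c(H)\le h_k\sum_{e\in C}c(e)$ for every MST cover $C$.
\end{theorem}

For additive costs this is the ratio $h_k$.
For submodular costs with positive optimum it is the ratio $\gamma h_k$ of~\cite{LWXZ}, where the curvature $\gamma$ is the least value of $\sum_{e\in C}c(e)/c(C)$ over optimal covers $C$.

\begin{proof}
By~\eqref{eq:key}, some edge has a vote whenever $D(H)>0$, and the running time is as before.
List the $k|C|$ numbers $c(e)/j$, for $e\in C$ and $j\in[k]$, with multiplicity as $a_1\ge a_2\ge\cdots$.
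Consider a round that starts at $H$ with total deficit $D$ and buys an edge with $v$ votes at price $p$.
By the choice of that edge, $c(e)/j\ge p$ whenever $e\in C$ and $1\le j\le v_H(e)$.
By~\eqref{eq:key} there are at least $D$ such pairs $(e,j)$, so $a_D\ge p$.
The edge bought therefore costs
\[
  vp\le a_{D-v+1}+\dots+a_D .
\]
Different rounds use disjoint ranges of indices.
So the singleton costs of the output sum to at most $\sum_x a_x=h_k\sum_{e\in C}c(e)$.
Finally, the output $H$ is nonempty and a nonnegative submodular function is subadditive, so $c(H)\le\sum_{e\in H}c(e)$.
\end{proof}

\subsection{Matroid Rank Constraints}

Now let $E$ be any finite set, and let agent $i$ have a matroid on $E$ with rank function $r_i$.
Call $C$ a \emph{cover} if $r_i(C)=r_i(E)$ for all $i$.
Put $d_i(H):=r_i(E)-r_i(H)$, and define $D$ and the votes from $d_i$ as before.

\begin{theorem}
\label{thm:matroid}
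Theorem~\ref{thm:cost} also holds for covers of $k$ matroids that are given by rank oracles and are not all of rank zero.
\end{theorem}

\begin{proof}
An added element again lowers each deficit by $0$ or $1$, so only~\eqref{eq:key} needs checking.
Let $C$ be a cover, and let $I$ be a largest subset of $H$ that is independent for agent $i$.
Since $C$ contains a basis, the augmentation axiom extends $I$ to a basis using $d_i(H)$ elements of $C$.
For each such element $e$ the set $I+e$ is independent, so agent $i$ votes for $e$.
Summing over $i$ gives~\eqref{eq:key}.
\end{proof}

\begin{remark}
That $\mst_i$ is the set of bases of a matroid is a by-product of Lemma~\ref{lem:votes}(b).
Let $A,B\in\mst_i$ and $x\in A\setminus B$.
The set $H=A\setminus\{x\}$ has deficit $1$, so $H+y\in\mst_i$ for some $y\in B$, and necessarily $y\notin A$.
This is the basis exchange axiom.
\end{remark}

\section{Conclusion and Open Problems}
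\label{sec:concl}

The guarantee for plural voting follows from one inequality: the edges of any cover receive at least as many votes as the total deficit.
For MSTs, Kruskal's algorithm with two tie-breaks proves this inequality directly.

Li, Wu, Xu and Zhang ask about constraints that do not come from matroids.
By the argument in the remark above, a nonempty family of sets of equal size satisfies the analogue of Lemma~\ref{lem:votes}(b) only if it is the set of bases of a matroid.
It would be interesting to find other natural families that satisfy an approximate version of the lemma.

\end{document}
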